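# A QUADRATICALLY CONVERGENT ALGORITHM FOR STATIONARY POINTS UNDER CONDITIONS ON THE SYMMETRIC PART OF THE DERIVATIVE ALONE

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary points are computed by solving linearized problems whose matrices are fitted to $O(m)$ randomly placed values of a continuous function of $m$ variables. Only the symmetric part of the derivative, understood through difference quotients, is restricted, and the function need not be locally Lipschitz. If that part is positive definite and continuous at the solution, the residuals converge locally at a superlinear rate. If it is also Lipschitz there, the rate is quadratic. If it lies between $\mu>0$ and $\kappa\mu$ on all of $R^m$, an expected $O(\Gamma\ln(1/\varepsilon))$ linearized problems reduce an initial error bound by a factor $\varepsilon\le1/\Gamma$, where $\Gamma=\kappa\ln(8m\kappa)$. When $\kappa\ge2$ and $m$ exceeds a fixed power of $\kappa\ln(1/\varepsilon)$, this count is optimal among methods that reach the feasible set only through monotone subproblems and make at most $\exp(m^{1/4})$ evaluations.

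## 1. Introduction

Let $T$ be a maximal monotone operator on $R^m$, and let $f$ be a continuous function with values in $R^m$. We seek a point $v_*$ with

$$0\in f(v_*)+T(v_*).\tag{1}$$

Norms are Euclidean, $B(v,r)$ is a closed ball, and p.d. means positive definite but not necessarily symmetric. The letter $C$ denotes absolute constants, which may change from line to line.

The stationary point problem $(X,e,f)$ of Eaves [3], which arose from the PIES energy model, is a case of (1). There $X$ is a nonempty polyhedron of pairs $(u,v)$, and one seeks $(u_*,v_*)$ minimizing $e\cdot u+f(v_*)\cdot v$ over $X$. Put $\varphi(v)=\inf\{e\cdot u:(u,v)\in X\}$. A stationary point can exist only if $\varphi>-\infty$. In that case the $v$-parts of the stationary points are the solutions of (1) with $T=\partial\varphi$.

Eaves replaces $f$ at each iterate by its linearization and solves the resulting linear complementarity problem. He proves local superlinear convergence when $f$ is $C^1$ with p.d. derivatives, and quadratic convergence when $f'$ is Lipschitz at $v_*$. He also shows that the iteration can cycle from a distant start. His definiteness hypothesis involves only the symmetric part of $f'$, while his smoothness hypotheses involve all of $f'$. We show that the skew part can be left out of the hypotheses altogether, both locally and globally.

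The local hypothesis is that, for some symmetric p.d. matrix $S$,

$$\omega(s)=\sup_{x\ne y\in B(v_*,s)}\frac{|(x-y)\cdot(f(x)-f(y)-S(x-y))|}{\|x-y\|^2}\to0\quad\text{as }s\to0.\tag{L}$$

If $f$ is $C^1$ near $v_*$ and $f'(v_*)$ is p.d., then (L) holds, and $\omega(s)=O(s)$ if $f'$ is Lipschitz at $v_*$. The global hypothesis is that, for some $0<\mu\le\Lambda$,

$$\mu\|x-y\|^2\le(x-y)\cdot(f(x)-f(y))\le\Lambda\|x-y\|^2.\tag{G}$$

We write $\kappa=\Lambda/\mu$ and $\Gamma=\kappa\ln(8m\kappa)$.

**The algorithm.** Choose $v_0$, a radius $r_0>0$ and a scale $\alpha>0$. An iteration takes $(v,r)=(v_k,r_k)$ to $(v_{k+1},r_{k+1})$ as follows.

Draw an $m\times16m$ matrix $Z$ of independent standard normal entries, redrawing until its singular values lie in $[\sqrt m,7\sqrt m]$. Let $\zeta_i$ be its columns and put $s=r/(7\sqrt m)$. Let $Y$ have the columns $(f(v+s\zeta_i)-f(v-s\zeta_i))/(2s)$. Set

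$$M=YZ^{\mathsf T}(ZZ^{\mathsf T})^{-1},\qquad K=\tfrac12(M-M^{\mathsf T}).$$

A *trial* at a point $z$ with a p.d. matrix $N$ solves one linearized problem for $y$ and computes its residual $\rho$:

$$0\in f(z)+N(y-z)+T(y),\qquad \rho=f(y)-f(z)-N(y-z).$$

The point $y$ exists and is unique, because the sum of $T$ and a continuous strongly monotone function on $R^m$ has exactly one zero [14, Chapter 12].

* Trial 1 uses $z=v$ and $N=M$. It is skipped, but counted, if $M$ is not p.d.
* Trials $2,3,\ldots$ use $N=K+\lambda I$, beginning with $z=v$ and $\lambda=\alpha$. If $\|\rho+\lambda(y-z)\|\le\frac12\lambda\|y-z\|$, then $z$ *moves* to $z-\rho/\lambda$. Otherwise $\lambda$ is doubled.

The iteration ends at the first trial $j$ for which $\|\rho\|\le\alpha r/(2j)$. It returns $v_{k+1}=y$ and $r_{k+1}=\|\rho\|/\alpha$. If $\rho=0$, then $y$ solves (1) and the algorithm stops. An iteration uses $32m$ values of $f$, and at most two more per trial.

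**Theorem 1:** Let $v_*$ solve (1), let $f$ be continuous on a neighborhood of $v_*$, and assume (L). For each $\alpha$ there are $\bar r>0$ and $\gamma$ with the following property. If $\|v_0-v_*\|\le r_0\le\bar r$, then for all outcomes of the draws every iteration ends at its first trial, $r_k\to0$, and

$$\|v_k-v_*\|\le\gamma r_k,\qquad r_{k+1}\le\gamma\,\omega(\gamma r_k)\,r_k.$$

If $f$ is differentiable at $v_*$, then also $\|v_{k+1}-v_*\|=o(\|v_k-v_*\|)$. If $\omega(s)=O(s)$, then $r_{k+1}=O(r_k^2)$. In that case, for large $k$, repeating trial 1 from $v_k$ with $M$ fitted at radius $2\|v_{k+1}-v_k\|$ gives a point within $O(\|v_k-v_*\|^2)$ of $v_*$.

**Theorem 2:** Let $f$ be continuous on $R^m$.

(a) Suppose (1) has a solution $v_*$ and (G) holds on each bounded set, with constants depending on the set. Then $v_k\to v_*$ for all $v_0,r_0,\alpha$ and all draws. If (L) also holds, the conclusions of Theorem 1 hold for large $k$.

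(b) Suppose (G) holds on $R^m$, $\mu\le\alpha\le\Lambda$, $\|v_0-v_*\|\le r_0$ and $0<\varepsilon<1$. Then an iterate within $\varepsilon r_0$ of $v_*$ is reached in at most $1+\log_2(\kappa/\varepsilon)$ iterations. The expected number of linearized problems solved until then is at most $C\,\Gamma\ln(\Gamma/\varepsilon)$.

Part (a) covers every solvable problem in which $f$ is $C^1$ on $R^m$ with p.d. derivatives. In part (b) neither $\mu$ nor $\Lambda$ need be known, since any quotient $(x-y)\cdot(f(x)-f(y))/\|x-y\|^2$ will serve as $\alpha$. Section 6 shows, in an oracle model and in high dimension, that the count in (b) is optimal, including its factor $\ln m$. It also shows that a deterministic method using function values can need a power of $m$ subproblems.

Unlike the method of [3], the algorithm may evaluate $f$ at infeasible points. Also, with one linearized problem per iteration the quadratic rate is that of the error bound $r_k$. The quadratic estimate for the error itself takes two.

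**Earlier work.** The local theory of [3] was extended to nonmonotone problems by Josephy [7] and Bonnans [2], and recently to degenerate solutions by Lee and Wright [9]. Nonsmooth Newton methods [4, 12] replace continuity of $f'$ by semismoothness. All of these restrict the whole derivative. Section 5 ends with a function satisfying (G), and (L) with $\omega(s)\le s$, on which Newton's method converges sublinearly.

On the global side, Taji, Fukushima and Ibaraki [16] added a line search to Newton's method. If $f$ has Lipschitz constant $L_1$, methods such as that of Tseng [17] need $O((L_1/\mu)\ln(1/\varepsilon))$ steps. If $f'$ has Lipschitz constant $L_2$, the optimal complexity of monotone problems was determined in [5, 20, 23]. For strongly monotone problems with initial distance $D$, the optimal order $(L_2D/\mu)^{2/5}$, up to logarithms, is reported in [21]. The bounds for inexact derivatives in [1] involve a bound on the error in the whole Jacobian. Under (G), both $L_1$ and $L_2$ can be infinite while $\kappa=3$. We know of no earlier bound on the number of linearized problems that is free of the skew part and logarithmic in the dimension.

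Several ingredients are borrowed. That small strain forces near rigidity is the theme of Korn's inequality and of John [6]. Second-difference estimates for such vector fields go back to Reimann [13]. Lemma 2 is an infinitesimal counterpart of Kalton's theorem [8] that a near isometry of a ball is close to an isometry, with a loss of order $\ln m$. The logarithmic spirals of Sections 5 and 6 come from the same subject [6, 10]. Trials $2,3,\ldots$ are hybrid extragradient steps of Solodov and Svaiter [15]; see also [17]. The lower bounds use hidden random directions, as in [11, 19], and a skew chain, as in [22].

## 2. Functions of Bounded Strain

We say that a continuous function $g$ has *strain at most* $\delta$ on a set if

$$|(x-y)\cdot(g(x)-g(y))|\le\delta\|x-y\|^2$$

for all $x,y$ in the set. In this section we show that such a function is close to an affine one over a wide range of scales.

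**Lemma 1:** Let $g$ have strain at most $\delta$ on $B(v,2R)$. Let $x$ be a random point of $B(v,R)$ with mean $\bar x$, and let $\sigma^2=E\|x-\bar x\|^2$. Then $\|Eg(x)-g(\bar x)\|\le4\delta\sigma$.

**Proof:** Write $Q(a,b)=(a-b)\cdot(g(a)-g(b))$, and let $\|w\|=\sigma$. Since $\sigma\le R$, the point $\bar x+w$ lies in $B(v,2R)$. Expansion gives

$$w\cdot(Eg(x)-g(\bar x))=EQ(x,\bar x)+Q(\bar x+w,\bar x)-EQ(x,\bar x+w).$$

The right side is at most $\delta\sigma^2+\delta\sigma^2+2\delta\sigma^2$. Now maximize over $w$. ⊠

**Lemma 2:** Let $g$ have strain at most $\delta$ on $B(v,6R)$. There is a skew matrix $K_R$ such that for all $p\ge1$ and all distinct $x,x'$ in $B(v,R)$, with $t=\|x-x'\|$,

$$\|g(x)-g(x')-K_R(x-x')\|\le C\delta\,t\ln(4mR/t)\le C\delta\,\big(t\ln(4mp)+R/p\big).$$

**Proof:** The second inequality follows from $\ln(R/(pt))\le R/(pt)$. For the first we may take $v=0$ and $R=1$. Lemma 1, applied to two equally likely points, gives

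$$\|g(a)+g(b)-2g(\tfrac12(a+b))\|\le4\delta\|a-b\|\qquad\text{for }a,b\in B(0,3).\tag{2}$$

Fix a unit vector $w$. For $\|x\|\le1$ and $0<t\le2$ put $\Delta(x,t)=(g(x+tw)-g(x))/t$. By (2),

$$\|\Delta(x,t)-\Delta(x,t/2)\|\le4\delta.\tag{3}$$

Let also $\|y\|\le1$. The pairs $\{x+tw,y\}$ and $\{y+tw,x\}$ have the same midpoint. Hence (2) gives $\|\Delta(x,t)-\Delta(y,t)\|\le32\delta$ for $1\le t\le2$. Doubling a smaller $t$ into this range and using (3), we obtain

$$\|\Delta(x,t)-\Delta(y,t)\|\le32\delta+8\delta\log_2(2/t)\qquad\text{for }0<t\le2.\tag{4}$$

Let $\psi$ be the $C^2$ probability density proportional to $(1-\|y\|^2)_+^3$, and put $\bar g(h)=\int g(y+h)\psi(y)\,dy$. On the unit ball,

$$|\partial_w^2(1-\|y\|^2)^3|\le24(1-\|y\|^2).$$

The integrals of $1-\|y\|^2$ and of its cube over that ball have ratio $(m+4)(m+6)/24$. Hence $\int|\partial_w^2\psi|\le35m^2$.

The function $\partial_w^2\psi$ has zero integral and zero first moments. Its positive and negative parts therefore have equal masses and equal barycenters. Applying Lemma 1 to each of them, with $\sigma\le1$, gives

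$$\|\partial_w^2\bar g(h)\|\le140m^2\delta\qquad\text{for }\|h\|\le1.$$

Consequently, for $t'\le m^{-2}$,

$$\Big\|\int\Delta(y,t')\psi(y)\,dy-\bar g'(0)w\Big\|=\Big\|\frac{\bar g(t'w)-\bar g(0)}{t'}-\bar g'(0)w\Big\|\le70\delta.\tag{5}$$

Given $t\le2$, let $i=\lceil\log_2(2m^2)\rceil$ and $t'=2^{-i}t$. Use (3) $i$ times, then (4) at $t'$ averaged over $y$, and then (5). The result is

$$\|\Delta(x,t)-\bar g'(0)w\|\le C\delta\ln(4m/t).$$

Finally, $\bar g$ has strain at most $\delta$ near $0$, so the symmetric part of $\bar g'(0)$ has norm at most $\delta$. Take $K_R$ to be the skew part of $\bar g'(0)$. ⊠

## 3. The Matrix M

We now show that the fitted matrix $M$ is about as good as the matrix of Lemma 2. Three standard facts are needed; see [18].

(i) The singular values of an $m\times n$ standard normal matrix, $n\ge m$, lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2\exp(-t^2/2)$. Taking $t=2\sqrt m$ shows that each draw of $Z$ is accepted with probability above $0.7$.

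(ii) An $L$-Lipschitz function of a standard normal vector exceeds its mean by more than $tL$ with probability at most $\exp(-t^2/2)$.

(iii) The unit sphere of $R^n$ has a $\frac14$-net of at most $9^n$ points. The norm of a matrix $\Xi$ is at most twice the maximum of $a\cdot\Xi b$ over $a$ and $b$ in such nets.

**Lemma 3:** Let $S$ be symmetric and $R\ge r$, and let $x\mapsto f(x)-Sx$ have strain at most $\delta$ on $B(v,6R)$. There is a random number $\theta\in\{1,\sqrt m\}$, not depending on $R$ and equal to $1$ with probability at least $1-\exp(-2m)$, such that

$$\|\tfrac12(M+M^{\mathsf T})-S\|\le C\delta\theta\ln(8m)$$

and, for all $x,x'$ in $B(v,R)$ and all $p\ge1$,

$$\|f(x)-f(x')-M(x-x')\|\le C\delta\Big[\big(\theta\ln(8m)+\ln(pR/r)\big)\|x-x'\|+r/p\Big].\tag{6}$$

If $S=0$, then (6) also holds with $K$ in place of $M$.

**Proof:** Let $K_r$ and $K_R$ be given by Lemma 2 for $f(x)-Sx$ with radii $r$ and $R$. Put $g(x)=f(x)-(S+K_r)x$. With $L=C\delta\ln(8m)$ we have

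$$\|g(x)-g(x')\|\le L(\|x-x'\|+r/m)\qquad\text{on }B(v,r).$$

Since $\|\zeta_i\|\le7\sqrt m$, all the sample points lie in this ball. Let $\Xi$ have the columns $(g(v+s\zeta_i)-g(v-s\zeta_i))/(2s)$. Then

$$\|M-S-K_r\|=\|\Xi Z^{\mathsf T}(ZZ^{\mathsf T})^{-1}\|\le\|\Xi\|/\sqrt m.$$

Each column of $\Xi$ has norm at most $11L\sqrt m$. Hence $\|M-S-K_r\|\le44L\sqrt m$ for every accepted $Z$.

For a better bound, fix unit vectors $a\in R^m$ and $b\in R^{16m}$. The function

$$\hat g(x)=\min_{x'\in B(v,r)}\big(a\cdot g(x')+L\|x-x'\|\big)$$

is $L$-Lipschitz on $R^m$, and $0\le a\cdot g-\hat g\le Lr/m$ on $B(v,r)$. Define

$$\Phi(Z)=\sum_ib_i\,\frac{\hat g(v+s\zeta_i)-\hat g(v-s\zeta_i)}{2s}.$$

This function is odd and is $L$-Lipschitz in the Frobenius norm. For accepted $Z$ it differs from $a\cdot\Xi b$ by at most $4\sqrt m\,Lr/(2sm)=14L$.

By (ii) and (iii), a standard normal $Z$ has $\Phi\le9L\sqrt m$ for all $a,b$ in the nets, except with probability $9^{17m}\exp(-81m/2)\le\exp(-3m)$. Conditional on acceptance, the exceptional probability is at most $\exp(-2m)$. Outside the exceptional event, $\|M-S-K_r\|\le46L$. Thus $\|M-S-K_r\|\le46L\theta$ with $\theta$ as described. Since $K_r$ is skew, the first assertion follows.

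Comparing the two applications of Lemma 2 at the pairs $(v+rw,v)$, $\|w\|=1$, gives $\|K_R-K_r\|\le C\delta\ln(4mR/r)$. Lemma 2 for $K_R$, with $pR/r$ in place of $p$, now yields (6). The last assertion follows from the first two. ⊠

## 4. Global Convergence Rate

Let $v_*$ solve (1). We first record what a single trial does.

**Lemma 4:** Every trial satisfies

$$\rho\cdot(y-v_*)\ge(f(y)-f(v_*))\cdot(y-v_*).\tag{7}$$

If $h\cdot Nh\ge\lambda\|h\|^2$ for all $h$, then

$$\lambda\|y-v_*\|\le\|f(z)-f(v_*)-N(z-v_*)\|.\tag{8}$$

If $z$ moves to $z_+$, then

$$\|z_+-v_*\|^2\le\|z-v_*\|^2-\tfrac2\lambda\,\rho\cdot(y-v_*)-\tfrac34\|y-z\|^2.\tag{9}$$

**Proof:** We have $\rho-f(y)=-f(z)-N(y-z)\in T(y)$ and $-f(v_*)\in T(v_*)$. Monotonicity of $T$ gives (7). It also gives (8), once $N(y-z)$ is written as $N(y-v_*)-N(z-v_*)$. For (9), apply the test for a move to the identity

$$\|z_+-v_*\|^2=\|z-v_*\|^2-\tfrac2\lambda\rho\cdot(y-v_*)+\|\rho/\lambda+y-z\|^2-\|y-z\|^2.\qquad\boxtimes$$

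For a trial $j\ge2$ write $h=y-z$ and $\xi=\rho+\lambda h=f(y)-f(z)-Kh$.

**Lemma 5:** Suppose that none of the first $J$ trials ends the iteration. Let $0<\mu\le\alpha\le L$, and suppose that trials $2,\ldots,J$ satisfy

$$\rho\cdot(y-v_*)\ge\mu\|y-v_*\|^2,\qquad\|\xi\|\le L\|h\|+\alpha r/(16J).$$

Then

$$J\le C\,\frac L\mu\,\ln\Big(2+\frac{JL\|v-v_*\|}{\mu r}\Big).$$

**Proof:** If $\lambda$ is doubled, then $\lambda\|h\|<2\|\xi\|$, so that $\alpha r/(2J)<\|\rho\|<3\|\xi\|$. It follows that $\frac58\|\xi\|<L\|h\|$, and hence $\lambda<4L$. Thus $\mu\le\lambda\le8L$ throughout, and there are at most $\log_2(8L/\mu)$ doublings.

At a move, (9) gives

$$\|z_+-v_*\|^2\le\|z-v_*\|^2-\frac{3\mu}{4\lambda}\big(\|y-v_*\|^2+\|h\|^2\big)\le\Big(1-\frac\mu{24L}\Big)\|z-v_*\|^2.$$

It also gives $\frac34\|h\|^2\le\|z-v_*\|^2$, so that $\|\rho\|\le\frac32\lambda\|h\|\le16L\|z-v_*\|$. If there are $n\ge1$ moves, the last of them therefore satisfies

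$$\frac{\mu r}{2J}<\|\rho\|\le16L\|v-v_*\|\exp\Big(-\frac{(n-1)\mu}{48L}\Big).$$

This bounds $n$. Adding the doublings and trial 1 proves the lemma. ⊠

**Lemma 6:** Assume (G) on $R^m$, $\mu\le\alpha\le\Lambda$ and $\|v-v_*\|\le\kappa r$. Let $\theta$ be given by Lemma 3 with $S=0$ and $\delta=\Lambda$, and put $\Gamma_\theta=\kappa(\theta\ln(8m)+\ln\kappa)$. Then the iteration ends within $C\Gamma_\theta\ln\Gamma_\theta$ trials, and its output $(v_+,r_+)$ satisfies $\|v_+-v_*\|\le\kappa r_+$.

**Proof:** By (7) and (9), $z$ stays in $B(v_*,\kappa r)$. Apply (6) for $K$, with $R=2\kappa r$ and $p=1$, to the right side of (8). Since $\lambda\ge\mu$, this shows that $\|y-v_*\|\le Cm\kappa^3r$ at every trial $j\ge2$.

Suppose the first $J$ trials do not end the iteration. Apply (6) again, with $R=Cm\kappa^3r$ and $p=C\kappa J$. The hypotheses of Lemma 5 then hold with $L=C\mu(\Gamma_\theta+\kappa\ln J)$. Since $\Gamma_\theta\ge2\kappa$, we get

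$$J\le C(\Gamma_\theta+\kappa\ln J)\ln(J\Gamma_\theta).$$

In particular $J\le C\Gamma_\theta\ln^2(J\Gamma_\theta)$, which forces $J\le C\Gamma_\theta^2$. Hence $\kappa\ln J\le C\kappa\ln(8m\kappa)\le C\Gamma_\theta$, and the displayed inequality becomes $J\le C\Gamma_\theta\ln\Gamma_\theta$.

Finally, (7) gives $\|v_+-v_*\|\le\|\rho\|/\mu\le\kappa r_+$. ⊠

**Proof of Theorem 2(b):** Lemma 6 applies to every iteration, by induction. Let iteration $k$ take $j_k$ trials, so that $r_{k+1}\le r_k/(2j_k)$. Let $n$ be the first index with $r_n\le\varepsilon r_0/\kappa$. Then $\|v_n-v_*\|\le\varepsilon r_0$, and

$$\sum_{k\le n-2}\ln(2j_k)\le\ln(\kappa/\varepsilon),\qquad n\le1+\log_2(\kappa/\varepsilon).$$

Call an iteration *unlucky* if $\theta\ne1$ and $\ln\kappa<m$. Any other iteration has $\Gamma_\theta\le C\Gamma$, since $\sqrt m\ln(8m)\le Cm$. It therefore has $j_k\le C\Gamma\ln\Gamma$. Considering the cases $j_k\le\Gamma$ and $j_k>\Gamma$ shows that it also has $j_k\le C\Gamma\ln(2j_k)$. Use the latter bound for $k\le n-2$ and the former for $k=n-1$. The iterations that are not unlucky then take at most $C\Gamma\ln(\Gamma/\varepsilon)$ trials in all.

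An unlucky iteration has $\Gamma_\theta\le\sqrt m\,\Gamma$ and $\ln\Gamma_\theta\le Cm$, so it takes at most $Cm^{3/2}\Gamma$ trials. Given the past, an iteration is unlucky with probability at most $\exp(-2m)$. The expected total for unlucky iterations is thus at most $C\Gamma(1+\log_2(\kappa/\varepsilon))$. ⊠

**Proof of Theorem 2(a):** The function $f$ is monotone on $R^m$. Within an iteration the points $z$ are bounded by (7) and (9). The points $y$ are bounded by (8), since $\lambda\ge\alpha$. Choose $R\ge r$ so that $B(v,R)$ contains all of them and $v_*$. Choose constants for (G) on $B(v,6R)$ with $\mu\le\alpha\le\Lambda$.

If the first $J$ trials do not end the iteration, then by (6) Lemma 5 applies with $L=O(\ln(2J))$. This gives $J=O(\ln^2(2J))$, so $J$ is bounded. Hence every iteration ends, and $r_k\to0$.

Let $\mu_1$ be the lower constant in (G) on $B(v_*,1)$. By (7) and the monotonicity of $f$ along rays from $v_*$,

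$$\mu_1\min\{1,\|v_k-v_*\|\}\le\alpha r_k\qquad\text{for }k\ge1.$$

So $\|v_k-v_*\|\le(\alpha/\mu_1)r_k$ for large $k$, and $v_k\to v_*$. The last assertion follows from the next section on taking $\nu\ge\alpha/\mu_1$. ⊠

## 5. Local Convergence Rate

**Proof of Theorem 1:** Let $\sigma$ be the least eigenvalue of $S$, and fix any $\nu\ge\max\{1,2\alpha/\sigma\}$. Here $C'$ denotes constants that may depend on $m$, $\nu$ and $f$, but not on the iteration or the draws.

Suppose that $\|v-v_*\|\le\nu r$, and put $\delta=\omega(13\nu r)$. Lemma 3, with $R=2\nu r$ and $p=1$, gives $\|\frac12(M+M^{\mathsf T})-S\|\le C'\delta$ and

$$\|f(x)-f(x')-M(x-x')\|\le C'\delta r\qquad\text{on }B(v,2\nu r).\tag{10}$$

Let $r$ be so small that $\delta\le\sigma/2$ and $C'\delta\le\frac12\min\{\sigma,\alpha\}$. Then $M$ is p.d., and by (8) trial 1 yields

$$\|y-v_*\|\le(2/\sigma)\,\|f(v)-f(v_*)-M(v-v_*)\|\le r.\tag{11}$$

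Thus $y$ lies in $B(v,2\nu r)$, and (10) gives $\|\rho\|\le C'\delta r\le\alpha r/2$. The iteration ends with

$$r_+\le\min\{r/2,\ (C'/\alpha)\,\omega(13\nu r)\,r\}.$$

By (7), $\|y-v_*\|\le2\|\rho\|/\sigma\le\nu r_+$. The supposition is therefore reproduced, and induction proves the first assertion.

Let $f$ be differentiable at $v_*$. Applying (10) to the pairs $(v+rw,v)$, $\|w\|=1$, shows that $M\to f'(v_*)$ as $r\to0$. Then (11) gives $\|y-v_*\|=o(\|v-v_*\|)$.

Finally let $\omega(s)=O(s)$, so that $r_+=O(r^2)$. For small $s=2^{-i}$, Lemma 2 provides a matrix $K_s$ with

$$\|f(x)-f(v_*)-(S+K_s)(x-v_*)\|\le C's^2\qquad\text{on }B(v_*,s).$$

Hence $\|K_s-K_{s/2}\|\le C's$, and the $K_s$ converge with error $O(s)$. So $f$ is differentiable at $v_*$, with remainder $O(\|x-v_*\|^2)$. Now (10) gives $\|M-f'(v_*)\|\le C'r$, and (11) gives

$$\|y-v_*\|\le C'r\,\|v-v_*\|.\tag{12}$$

For small $r$, the radius $r'=2\|y-v\|$ therefore lies between $\|v-v_*\|$ and $3\|v-v_*\|$. Applying (12) to $(v,r')$ proves the last assertion. ⊠

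Under these hypotheses the fitted matrix cannot be replaced by the derivative. Identify $R^2$ with the complex plane and let $T=0$. Define

$$z_1=1,\qquad z_{k+1}=\frac{i\sqrt k}{1+i\sqrt k}\,z_k,$$

so that $|z_k|=k^{-1/2}$. Choose disjoint closed disks about the points $z_k$, of radii at most $|z_k|^3/10$. Let $f(z)=z$ off the disks. On the $k$th disk let

$$f(z)=z+i\sqrt k\,\chi_k(|z-z_k|)\,(z-z_k).$$

Here $\chi_k$ is smooth with values in $[0,1]$, equals $1$ near the center and $0$ near the rim, and satisfies $\sqrt k\,|t\chi_k'(t)|\le|z_k|$. Such a function exists because $\int dt/t$ diverges at $0$.

The function $f$ is continuous, and it is smooth except at $v_*=0$. The symmetric part of $f'(z)$ differs from $I$ by at most $\min\{\frac12,|z|\}$. Integration along segments gives (G) with $\kappa=3$, and (L) with $\omega(s)\le s$. So our algorithm converges from every start, with $r_{k+1}=O(r_k^2)$.

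On the other hand, $f(z_k)=z_k$ and $f'(z_k)$ is multiplication by $1+i\sqrt k$. Thus $f$ is not Lipschitz near $0$. The iteration of [3] maps $z_k$ to $z_{k+1}$, so it converges sublinearly from points arbitrarily near the solution.

## 6. Lower Bounds

In this section $T$ is the normal cone of a polytope $X$ in $R^m$, so (1) is the problem of [3] without the variables $u$. A *method* learns about $f$ and $X$ only through two operations.

* An *evaluation* returns $f$ and all its derivatives at any chosen point of $R^m$.
* A *subproblem* specifies a continuous monotone function $g$. It returns the least-norm stationary point of $(X,g)$ and the constraints binding there.

The choices may depend in any measurable way on earlier answers and on a random seed. Subproblems include linearized problems, projections and linear programs over $X$.

**Theorem 3:** There are absolute constants $c_0,C_0>0$ with the following property. Let $\kappa\ge2$, $0<\varepsilon\le1/\Gamma$ and $m\ge(\kappa\ln(1/\varepsilon))^{C_0}$. Let a method use at most $\exp(m^{1/4})$ evaluations and at most $c_0\Gamma\ln(1/\varepsilon)$ subproblems. Then there are a polytope $X$ and a $C^\infty$ function $f$ such that (G) holds on $R^m$ with $\mu=1$ and $\Lambda=\kappa$, $\|v_*\|\le1$, and the output of the method is within $\varepsilon$ of $v_*$ with probability less than $1/10$.

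By Markov's inequality, a lower bound of the same order holds for the expected number of subproblems of a method that always succeeds. This matches Theorem 2(b).

Put $d=\lfloor\sqrt m\rfloor$. By taking $C_0$ large we may assume that $d$ is large and that $\kappa\le d^{1/16}$. The first step is to hide a rotation of size $\kappa\ln d$ in a function satisfying (G). Let $\Omega$ be the rotation $(t_1,t_2)\mapsto(t_2,-t_1)$ of $R^2$, and put $\tau=d^{-1/5}$.

**Lemma 7:** Let $\beta=(\kappa-1)(\ln d)/256$. There are a number $\eta\in[1,2]$ and a smooth function $F_0$ on $R^{2d}$ with the following property. For each $2\times2d$ matrix $W$ with orthonormal rows there is a smooth function $F_W$ such that

(a) $F_W$ satisfies (G) with $\mu=1$ and $\Lambda=\kappa$;

(b) $F_W=F_0$ near every $x$ with $\|Wx\|\le\tau\|x\|$;

(c) $F_W(W^{\mathsf T}z)=W^{\mathsf T}(\eta I+\beta\Omega)z$ for $z=(1,1)$.

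**Proof:** Put $t_0=d^{-1/8}$, $t_1=d^{-1/16}$, $\beta_0=\frac12\ln(t_1/t_0)=(\ln d)/32$, and $t_2=4\exp(2+2\beta_0)$. Note that $t_2\le30d^{1/16}$. Choose smooth functions on $[0,\infty)$ as follows.

* $a=1$ on $[0,t_1]$, with $0\le(ta)'\le1$ and $ta\le2t_1$.
* $b=0$ on $[0,t_0]$ and $b=\beta_0$ on $[t_1,\infty)$, with $0\le tb'\le1$.
* $c=0$ on $[0,2]$ and $c=1$ on $[4,\infty)$, with $0\le c'\le1$.
* $\chi=1$ on $[0,4]$ and $\chi=0$ on $[t_2,\infty)$, with $0\le-t\chi'\le1/(1+\beta_0)$.

On $R^2$ let $P(z)=a(t)z+b(t)\Omega z$, where $t=\|z\|$. In the frame $(z,\Omega z)/t$ the symmetric part of $P'(z)$ is

$$\begin{pmatrix}(ta)'&tb'/2\\ tb'/2&a\end{pmatrix}.$$

Its eigenvalues lie in $[0,\frac32]$, as one sees by treating $t\le t_1$ and $t\ge t_1$ separately. Also $\|P(z)-z\|\le(1+\beta_0)\|z\|$. Define

$$H(x)=x+\chi(\|x\|)\,W^{\mathsf T}\big(P(Wx)-Wx\big)+c(\|x\|)\,x,\qquad F_W(x)=x+\tfrac{\kappa-1}8H(x).$$

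Define $F_0$ in the same way, with the middle term of $H$ omitted.

The derivative $H'$ is a sum of three matrices. The first is $I+\chi W^{\mathsf T}(P'-I)W$, whose symmetric part lies between $0$ and $\frac32I$. The second contains $\chi'$; it has norm at most $1$ and vanishes unless $c=1$. The third is the derivative of $c(\|x\|)x$, which lies between $cI$ and $5I$. So the symmetric part of $H'$ lies between $0$ and $8I$, which gives (a).

If $\|Wx\|\le\tau\|x\|$, then either $\|x\|>t_2$ or, for large $d$, $\|Wx\|\le\tau t_2<t_0$. In both cases the middle term of $H$ vanishes near $x$, which gives (b). Finally, (c) holds with $\eta=1+(\kappa-1)a(\sqrt2)/8$, and $\eta\le2$ because $\kappa t_1\le1$. ⊠

**The polytope.** Let $1\le\eta\le2$ and $8\le\beta\le d^{1/8}$, and let $n$ satisfy $2d(n+1)\le m$. Put

$$q=\frac{\beta-\eta}{\beta+\eta},\qquad s_j=\beta^{-1/2}q^{j-1}.$$

Then $1-q\ge1/\beta$, $q\ge\exp(-6/\beta)$ and $2\sum_js_j^2\le1$.

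Split $v\in R^m$ into blocks $(x_j,x_j')\in R^d\times R^d$, for $j=1,\ldots,n+1$, and leftover coordinates. Let the vectors $w_j,w_j'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Put $W_j(x_j,x_j')=(w_j\cdot x_j,\ w_j'\cdot x_j')$.

Consider the box in which the coordinates of block $j$ are at most $2s_j/\sqrt d$ in absolute value, and the leftover coordinates at most $1$. Let $X$ be the part of this box satisfying the following constraints, numbered $1,\ldots,n+2$ in order:

$$w_1\cdot x_1\ge s_1,$$

$$w_j\cdot x_j-w'_{j-1}\cdot x'_{j-1}\ge s_j-s_{j-1}\qquad(j=2,\ldots,n+1),$$

$$-w'_{n+1}\cdot x'_{n+1}\ge-s_{n+1}.$$

Let $v_*$ have blocks $s_j(w_j,w_j')$ and leftover coordinates $0$. Then $v_*\in X$, $\|v_*\|\le1$, and all $n+2$ constraints bind at $v_*$.

**Lemma 8:** If $f(v_*)$ has blocks $s_jW_j^{\mathsf T}(\eta I+\beta\Omega)(1,1)$ and leftover coordinates $0$, then $v_*$ is a stationary point of $(X,f)$.

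**Proof:** Block $j$ of $f(v_*)$ equals $(\beta+\eta)(s_jw_j,\,-s_{j+1}w_j')$. Hence $f(v_*)$ is the sum, over $j=1,\ldots,n+2$, of $(\beta+\eta)s_j$ times the gradient of the left side of constraint $j$. Each of these left sides is minimized over $X$ at $v_*$. ⊠

**Proof of Theorem 3:** Take $\eta$ and $\beta$ from Lemma 7, and let $n=\lfloor c_0\Gamma\ln(1/\varepsilon)\rfloor$ with $c_0\le1$. For large $C_0$ the conditions on $\beta$ and $n$ above hold, and $\Gamma/C\le\beta\le\Gamma$. For small $c_0$ it follows that

$$s_{n+1}\ge\varepsilon^{1/2}\exp(-6n/\beta)\ge\varepsilon^{3/4}>2\varepsilon.$$

Let $f$ act on block $j$ by $x\mapsto s_jF_{W_j}(x/s_j)$, and on the leftover coordinates as the identity. By Lemmas 7 and 8, $f$ satisfies (G) and $v_*$ is the solution.

Consider a *simulated run* of the method. Its $k$th subproblem is answered over $X_k$, the box with constraints $1,\ldots,k$ only. An evaluation made after exactly $k$ subproblems is answered with $F_0$ in place of $F_{W_j}$ in all blocks $j>k$. In this run:

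* the answer to subproblem $k$ is independent of $w_k'$ and of all $w_j,w_j'$ with $j>k$;
* a point evaluated after exactly $k$ subproblems is independent of all $w_j,w_j'$ with $j>k$;
* the output is independent of $w_{n+1}$.

Take any point and sign vector $w$ paired in this list, and let $x$ be the part of the point in the $d$ coordinates belonging to $w$. By Hoeffding's inequality,

$$|w\cdot x|\le\tau\|x\|\tag{13}$$

fails with probability at most $2\exp(-d^{3/5}/2)$. There are at most $m^2(\exp(m^{1/4})+2)$ such pairs. For large $m$, therefore, (13) holds for all of them with probability above $9/10$. We claim that on this event the simulated run is the true run.

The evaluations are answered correctly by Lemma 7(b). Let $v$ be the simulated answer to subproblem $k$. The box gives $\|x_j\|,\|x_j'\|\le2s_j$, and $4\tau<1-q$. So by (13), $v$ strictly satisfies constraints $k+1,\ldots,n+2$. Thus $X$ and $X_k$ coincide near $v$, and so do the sets of stationary points of $(X,g)$ and $(X_k,g)$. These sets are convex, since $g$ is continuous and monotone. Hence $v$ is also the least-norm stationary point of $(X,g)$, with the same binding constraints. The claim follows by induction on the operations.

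For the part $x$ of the output belonging to $w_{n+1}$, (13) gives

$$\|x-s_{n+1}w_{n+1}\|^2\ge\|x\|^2-2\tau s_{n+1}\|x\|+s_{n+1}^2\ge(1-\tau^2)s_{n+1}^2>\varepsilon^2.$$

So the method succeeds with probability less than $1/10$ on average over the sign vectors. It therefore does so for some choice of them. ⊠

The same polytope shows that the random sampling in the algorithm is needed. For $\kappa=2$ and $\varepsilon=1/m$, Theorem 2(b) gives an expected $O(\ln^2m)$ subproblems.

**Theorem 4:** Let $m$ be sufficiently large. Let a deterministic method use at most $\exp(m^{1/4})$ values of $f$, no derivatives, and at most $m^{1/16}$ subproblems. Then there are a polytope $X$ and a continuous $f$ such that (G) holds on $R^m$ with $\mu=1$ and $\Lambda=2$, $\|v_*\|\le1$, and the output is farther than $1/m$ from $v_*$.

**Proof:** Use the polytope above with $\eta=\frac32$, $\beta=d^{1/8}$ and $n=\lfloor m^{1/16}\rfloor$. Since $n\le2\beta$, we have $s_{n+1}\ge\beta^{-1/2}\exp(-12)>2/m$. Again let $f$ be the identity on the leftover coordinates.

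In the simulated run, answer evaluations in block $j$ by $x\mapsto\frac32x$ until subproblem $j$ is posed or the run ends. At that time let $Y_j$ be the set of $j$th blocks of the points evaluated so far. This set is independent of $w_j$ and $w_j'$. In addition to the earlier cases of (13), require (13) for the differences of points of $Y_j$, and abandon the run if a requirement on $Y_j$ fails. Since $d^{3/5}$ is of order $m^{3/10}$, the union bound still shows that all requirements hold for some choice of the sign vectors.

Put $K_j=\beta W_j^{\mathsf T}\Omega W_j$, and let $x_*$ be block $j$ of $v_*$. For $x,x'$ in $Y_j$ the requirements give

$$\|K_j(x-x')\|\le\beta\tau\|x-x'\|,\qquad\|K_jx\|\le\beta\tau\|x\|\le2\beta\tau\|x-x_*\|.$$

The last step holds because $x_*$ lies in the row space of $W_j$. For large $m$ we have $\beta\tau\le\frac14$. So the function equal to $K_jx$ on $Y_j$ and to $0$ at $x_*$ is $\frac12$-Lipschitz. By Kirszbraun's theorem it has a $\frac12$-Lipschitz extension $E_j$ to $R^{2d}$.

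Let block $j$ of $f$ be $\frac32x+K_jx-E_j(x)$, and use this function for all later evaluations. It satisfies (G) with $\mu=1$ and $\Lambda=2$, because $K_j$ is skew. It agrees with the answers already given, and it meets the hypothesis of Lemma 8. As in Theorem 3, the simulated run is then the true run, and its output is farther than $1/m$ from $v_*$. ⊠
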